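# On Adaptive Subsampling of Gaussian Process Regression: A Discrepancy-Based Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many kernel evaluations are needed to approximate the predictive mean and variance of Gaussian process regression within $\epsilon$. For a constant regularization parameter $\lambda$, Hayashi, Imaizumi and Yoshida proved that $2^{\Theta(\epsilon^{-4})}$ random samples suffice. Standard stochastic approximation reduces the cost to $\tilde O(\lambda^{-2}\epsilon^{-2})$, and we show that no non-adaptive method can improve this by more than logarithmic factors. Our main result is an adaptive algorithm that runs in $\tilde O(\lambda^{-2}+\lambda^{-1}\epsilon^{-2})$ time for every bounded kernel and every sample size. This is optimal up to polylogarithmic factors when $\epsilon\le\lambda^{\Omega(1)}$, and up to a further factor $\lambda^{-o(1)}$ for all $\epsilon$ below a fixed constant.

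## 1 Introduction

Gaussian process regression (GPR) returns a prediction together with a measure of its uncertainty. Both are defined through a linear system in the $n\times n$ kernel matrix, and for large $n$ even writing this matrix down is too expensive.

Many approximations are therefore in use, including the Nyström method [18, 24], random Fourier features [21] and inducing points [7]. They replace the kernel matrix by a simpler one, but still visit all $n$ samples.

Subsampling removes the dependence on $n$. Let the noise variance be $n\lambda$. Hayashi, Imaizumi and Yoshida [15, Theorem 3.2] showed that, for $\lambda=\Theta(1)$, a uniform subsample of size $s$ recovers the predictive mean and variance within $O(L^2R\log^{-1/4}s)$. Here $L$ bounds the kernel and a norm of the labels, and $R$ bounds the entries of the full and subsampled solutions. A standard Hilbert space argument sharpens the rate to $(\lambda s)^{-1/2}$, so $\lambda^{-1}\epsilon^{-2}$ samples suffice. However, existing methods spend at least about $1/\lambda$ kernel evaluations on each sample in the worst case.

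In this paper, we show that polylogarithmically many evaluations per sample are enough, apart from an additive cost of $\tilde O(\lambda^{-2})$. The total running time is
$$\tilde O\Big(\frac1{\lambda^2}+\frac1{\lambda\epsilon^2}\Big)$$
(Theorem 3.2). The guarantee covers all $\lambda\in(0,1]$, does not involve $R$, and allows noisy labels. We also show that both terms are essentially necessary, and that adaptivity is needed (Theorem 3.4). For example, when $\epsilon=\sqrt\lambda$, uniform subsampling reads $\Theta(\lambda^{-4})$ entries, every non-adaptive method reads $\Omega(\lambda^{-3})$, and the optimum is $\tilde\Theta(\lambda^{-2})$.

The main tool is online vector balancing. It lets us test whether a sample has a large residual far more cheaply than we can compute that residual. We use this test to train two independent predictors on the samples that matter. We then combine them so that the error depends on the Frobenius norm of their covariance, which can be much smaller than its trace.

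## 2 Preliminaries

We write $\mathbb E_i$ and $\mathbb P_i$ for the average and probability over a uniform $i\in[n]=\{1,\dots,n\}$. The symbol $\mathbb E$ refers to the randomness of an algorithm. The Frobenius norm is $\|\cdot\|_F$, and $\|w\|_A^2=\langle w,Aw\rangle$. Implied constants are absolute. For $\lambda,\epsilon\in(0,1]$, put
$$\Lambda=\ln\frac8{\lambda\epsilon}\ge2 .$$
The notation $\tilde O$ hides powers of $\Lambda$.

### 2.1 Gaussian Process Regression

Let $(x_i,y_i)_{i\in[n]}$ be the data, $x^*$ a test point, and $k$ a positive semidefinite kernel with $k(x,x)\le1$. Dividing $k$ and $\lambda$ by a common constant reduces any bounded kernel and bounded $\lambda$ to this case. Put $K_{ij}=k(x_i,x_j)$ and $\mathbf k_i=k(x^*,x_i)$. The predictive mean and variance are
$$\mu_{x^*}=\mathbf k^\top(K+n\lambda I)^{-1}y,\qquad \sigma^2_{x^*}=k(x^*,x^*)-\mathbf k^\top(K+n\lambda I)^{-1}\mathbf k .$$
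As in [15], a *query* returns one entry of $K$, $\mathbf k$ or $y$, and $k(x^*,x^*)$ is known. Queries, real arithmetic and uniform random draws take unit time.

Let $\phi_i$ and $\phi_*$ be the feature vectors of $x_i$ and $x^*$, and let $\mathcal H$ be their span. Algorithms store elements of $\mathcal H$ as linear combinations of feature vectors. Define
$$A=I+\lambda^{-1}\mathbb E_i[\phi_i\phi_i^\top].$$
Then $I\preceq A\preceq(2/\lambda)I$ and $\sigma_{x^*}^2=\langle\phi_*,A^{-1}\phi_*\rangle$.

For $z\in\mathbb R^n$ and $w\in\mathcal H$, define
$$F_z(w)=\|w\|^2+\lambda^{-1}\mathbb E_i(z_i-\langle w,\phi_i\rangle)^2,\qquad G(z)=z^\top(K+n\lambda I)^{-1}z .$$
Completing the square gives
$$F_z(w)=G(z)+\|w-w^*\|_A^2,\qquad w^*=\lambda^{-1}A^{-1}\mathbb E_i[z_i\phi_i].\tag{1}$$
The normalized loss of [15] is $\lambda F_{\mathbf k}$. For $z=y$ we have $\mu_{x^*}=\langle w^*,\phi_*\rangle$.

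We call $z$ *admissible* if $\|z\|_\infty\le1$ and $G(z)\le1$. The admissible vectors form a symmetric convex set. It contains $\mathbf k$, since $G(\mathbf k)\le F_{\mathbf k}(\phi_*)\le 1$.

### 2.2 Vector Balancing and Martingales

We use the self-balancing walk of Alweiss, Liu and Sawhney [2], which Dwivedi and Mackey [10] extended to kernels. Appendix A proves the version stated here.

**Lemma 2.1** ([2, 10]). *Let $c\ge1$. Fix vectors $v_1,\dots,v_m$ and a finite set $U$ in the unit ball of $\mathcal H$. Let $d_0=0$ and $d_j=d_{j-1}+\chi_jv_j$, where the sign $\chi_j\in\{\pm1\}$ has conditional mean $-\langle d_{j-1},v_j\rangle/c$, truncated to $[-1,1]$. With probability at least $1-2m(|U|+1)e^{-c/2}$, we have $|\langle d_j,u\rangle|\le c$ for all $j\le m$ and $u\in U$.*

Burkholder's inequality in Hilbert space [6], followed by Minkowski's inequality, shows that martingale differences $\xi_t$ satisfy
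$$\Big(\mathbb E\Big\|\sum_t\xi_t\Big\|^4\Big)^{1/2}=O\Big(\sum_t(\mathbb E\|\xi_t\|^4)^{1/2}\Big).\tag{2}$$

## 3 Gaussian Process Regression with Screening

Uniform sampling is wasteful because a $\lambda$ fraction of the samples may carry most of the residual. These samples must be found, but the others should be dismissed cheaply.

Given $\zeta\in\mathbb R^n$ and $w\in\mathcal H$, let $r(i)=\zeta_i-\langle w,\phi_i\rangle$ be the residual. For a threshold $\theta>0$, define
$$\mathrm{Screen}_{\zeta,w}(i,\theta)=r(i)\,\mathbf 1\{|r(i)|\ge\theta\}.$$
We describe the algorithms in terms of this operation. Section 5 shows that it can be implemented at a cost that decreases as $\theta$ grows.

### 3.1 Subsampled Predictive Distribution

Set
$$\gamma=\sqrt\lambda,\qquad \eta=\lambda/2,\qquad T=\lceil2\Lambda/\lambda\rceil .$$
All draws below are independent, and random indices are uniform on $[n]$.

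The first routine is averaged stochastic gradient descent, with samples accepted in proportion to their absolute residuals.

> **Algorithm 1: Train$(z)$**
>
> 1. Set $w_0=0$. For $t=0,\dots,2T-1$:
>    - Set $B_t=\lceil(1+\|w_t\|)/\gamma\rceil$.
>    - For $b=1,\dots,B_t$, draw an index $i_b$ and a uniform $\theta_b\in((b-1)\gamma,b\gamma]$. Let $s_b\in\{-1,0,1\}$ be the sign of $\mathrm{Screen}_{z,w_t}(i_b,\theta_b)$.
>    - Set $w_{t+1}=(1-\eta)w_t+\frac\gamma2\sum_bs_b\phi_{i_b}$.
> 2. Return $\bar w=\frac1T\sum_{t=T+1}^{2T}w_t$.

We call the terms $s_b\phi_{i_b}$ with $s_b\neq0$ the *atoms* of the run.

The second routine estimates $F_\zeta(w)$. For each scale $\theta$, it trains a short perceptron that flags most residuals of that size. A large sample measures the flagged part, and a small sample measures the part that was missed.

> **Algorithm 2: Evaluate$(\zeta,w)$**, with $r(i)=\zeta_i-\langle w,\phi_i\rangle$
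>
> 1. Let $Z_0$ be the mean of $r(i)^2\mathbf 1\{|r(i)|<\gamma\}$ over $\lceil1/\lambda\rceil$ random indices.
> 2. Let $\mathcal T=\{2^j\gamma: j=0,1,\dots,\ 2^j\gamma\le1+\|w\|\}$. For each $\theta\in\mathcal T$:
>    - Put $a_\theta=\lceil\theta\lambda^{-3/2}\rceil$, $b_\theta=\lceil\theta^2\lambda^{-2}\rceil$ and $q(i)=r(i)^2\mathbf 1\{\theta\le|r(i)|<2\theta\}$.
>    - Set $h_1=0$. For $j=1,\dots,a_\theta$, draw $i$, compute $\Delta=\zeta_i-\langle h_j,\phi_i\rangle-\mathrm{Screen}_{\zeta,w}(i,\theta/8)$, and set $h_{j+1}=h_j+\frac\theta8\operatorname{sgn}(\Delta)\mathbf 1\{|\Delta|\ge\theta/4\}\phi_i$.
>    - Choose $h$ uniformly from $h_1,\dots,h_{a_\theta}$. This implicitly defines $D=\{i:|\zeta_i-\langle h,\phi_i\rangle|\ge\theta/2\}$.
>    - Average $q\mathbf 1_D$ over $b_\theta$ random indices, computing $r(i)$ only when $i\in D$.
>    - Average $q\mathbf 1_{D^c}$ over $a_\theta$ random indices, obtaining $q(i)$ from $\mathrm{Screen}_{\zeta,w}(i,\theta/8)$.
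>    - Let $Z_\theta$ be the sum of these two averages.
> 3. Return $\|w\|^2+\lambda^{-1}\big(Z_0+\sum_{\theta\in\mathcal T}Z_\theta\big)$.

The value $F_z(\bar w)$ overestimates $G(z)$ by the squared training error. A second, independent run cancels almost all of this bias.

> **Algorithm 3: Minimum$(z)$**
>
> 1. Repeat $J=\lceil C\lambda\Lambda/\epsilon^2\rceil$ times, for a large absolute constant $C$:
>    - Obtain $\bar w$ and $\bar w'$ from two independent runs of Train$(z)$.
>    - Record $\mathrm{Evaluate}\big(z,\frac{\bar w+\bar w'}2\big)-\mathrm{Evaluate}\big(0,\frac{\bar w-\bar w'}2\big)$.
> 2. Return the mean of the recorded values.

Our first guarantee concerns the minimum of the loss. It is proved in Section 5.

**Theorem 3.1.** *Let $\lambda,\epsilon\in(0,1]$ and let $z$ be admissible. Algorithm 3 has an implementation that runs in time $O((\lambda^{-2}+\lambda^{-1}\epsilon^{-2})\Lambda^5)$ and returns $G(z)$ within $\epsilon$ with probability at least $0.997$.*

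The main theorem is deduced from it in Section 6.

**Theorem 3.2.** *Let $\lambda,\epsilon\in(0,1]$, and let a positive number $Y\ge\max\{\|y\|_\infty,G(y)^{1/2}\}$ be given. For every $n$, one can compute $\tilde\mu_{x^*}$ and $\tilde\sigma^2_{x^*}$ such that, with probability at least $0.99$,*
$$|\mu_{x^*}-\tilde\mu_{x^*}|\le\epsilon Y\qquad\text{and}\qquad|\sigma_{x^*}^2-\tilde\sigma^2_{x^*}|\le\epsilon .$$
*The running time, and hence the number of queries, is*
$$O\Big(\Big(\frac1{\lambda^2}+\frac1{\lambda\epsilon^2}\Big)\log^5\frac8{\lambda\epsilon}\Big).$$

The label condition is weaker than that of [15], which bounds
$$\|y\|_\phi=\inf\{\|\alpha\|:y_i=\langle\alpha,\phi_i\rangle\text{ for all }i\}.$$
Any upper bound on $\|y\|_\phi$ is a valid $Y$, because $G(y)\le F_y(\alpha)=\|\alpha\|^2$. For arbitrary labels, $Y=\|y\|_\infty/\sqrt\lambda$ is valid, even when $\|y\|_\phi$ is infinite.

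Like the algorithm of [15], ours takes the test point as input. At a higher cost, the mean can be learned beforehand.

**Corollary 3.3.** *In time $\tilde O(\lambda^{-2}+\lambda^{-3/2}\epsilon^{-2})$, without access to a test point, one can compute $\hat w$ such that each fixed $x^*$ satisfies $|\langle\hat w,\phi_*\rangle-\mu_{x^*}|\le\epsilon Y\sigma_{x^*}$ with probability at least $0.99$.*

### 3.2 Optimality

An algorithm is *non-adaptive* if it chooses all its queries before seeing any answer. The following theorem is proved in Section 7.

**Theorem 3.4.** *Let $\lambda\in(0,1]$ and $0<\epsilon\le1/160$. Suppose an algorithm makes at most $Q$ queries and, on every size-$n$ input with $\|y\|_\phi\le1$, estimates $\mu_{x^*}$ within $\epsilon$ with probability at least $0.99$.*

*(a) If $n$ is sufficiently large, then $Q=\Omega(\lambda^{-1}\epsilon^{-2})$. The same bound holds for the number of samples touched.*

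*(b) If $n$ is sufficiently large and the algorithm is non-adaptive, then $Q=\Omega(\lambda^{-2}\epsilon^{-2})$.*

*(c) If $n\ge1/\lambda$, then*
$$Q\ge\lambda^{-2}\,2^{-O(t_*)}\Lambda^{-O(1)},\qquad t_*=\min\Big\{\sqrt{\log_2(1/\lambda)},\ \frac{\log_2(1/\lambda)}{\log_2(1/\epsilon)}\Big\}.$$

*All three statements also hold for estimating $\sigma^2_{x^*}$.*

If $\epsilon\le\lambda^a$ for a fixed $a>0$, then $t_*\le1/a$, and Theorem 3.2 is optimal up to polylogarithmic factors. In all cases $2^{O(t_*)}=\lambda^{-o(1)}$ as $\lambda\to0$.

For comparison, we record the rate of the algorithm of [15]. It draws a uniform $s$-subset $S$ and uses $(K_{SS},\mathbf k_S,y_S,s\lambda)$ in place of $(K,\mathbf k,y,n\lambda)$. The argument is standard, and we claim no novelty for it.

**Proposition 3.5.** *For $s\ge1/\lambda$, uniform subsampling has expected error $O(Y/\sqrt{\lambda s})$ for the mean and $O(1/\sqrt{\lambda s})$ for the variance.*

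By Theorem 3.4(a), this rate is sharp.

## 4 Related Work

| Method | Queries for error $\epsilon$ | Adaptive |
|---|---|---|
| Uniform subsampling, graphon analysis [15] | $2^{\Theta(\epsilon^{-4})}$ for constant $\lambda,L,R$ | no |
| Uniform subsampling, sharp analysis | $\Theta(\lambda^{-2}\epsilon^{-4})$ | no |
| Averaged stochastic gradient runs | $\tilde O(\lambda^{-2}\epsilon^{-2})$ | no |
| Any non-adaptive method (Theorem 3.4) | $\Omega(\lambda^{-2}\epsilon^{-2})$ | no |
| **Theorem 3.2** | $\tilde O(\lambda^{-2}+\lambda^{-1}\epsilon^{-2})$ | yes |

*Table 1: Worst-case cost of the predictive mean and variance, for $Y=1$ and large $n$.*

### 4.1 Approximation Analysis

The graphon analysis of [15] builds on constant-time quadratic minimization [16]. For positive semidefinite kernels, rates of order $s^{-1/2}$ follow from concentration in Hilbert space, as in Smale and Zhou [22]. Vayness and Sangnier [23] proved asymptotic normality of non-uniformly subsampled kernel estimators and identified optimal sampling probabilities. For the squared loss, these are proportional to the absolute residual times the feature norm. Their theory keeps the limiting regularization parameter fixed.

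Leverage-score Nyström methods [18], divide and conquer [25] and sparse variational GPR [7] are efficient when the spectrum decays quickly. Their cost per sample grows with the effective dimension, which can be of order $1/\lambda$. Supervised kernel thinning [13] uses vector balancing to compress a training set after reading all of it.

**Time complexity.** The best worst-case bound that we can derive from earlier methods is $\tilde O(\lambda^{-2}\epsilon^{-2})$. A plain stochastic gradient run of $\tilde O(1/\lambda)$ steps has negligible bias and $O(1)$ variance, and costs $\tilde O(\lambda^{-2})$. One then averages $O(\epsilon^{-2})$ runs. Up to logarithms, Theorem 3.2 gains a factor $\min\{\lambda^{-1},\epsilon^{-2}\}$ over this bound. The gain thus appears for small $\lambda$; for constant $\lambda$ both bounds are $\tilde O(\epsilon^{-2})$.

**Techniques.** Several ingredients are classical: iterate averaging [20], sampling by gradient size [26], the perceptron mistake bound [19], sample splitting for quadratic functionals [4], and correcting a cheap estimator with a small expensive sample [12]. Screening is a squeeze step in rejection sampling [9]. We implement it by kernel halving [10] and analyze it by the usual coupling with an ideal execution. Our contribution is a combination in which the costs of screening, training and evaluation all balance at $\tilde O(\lambda^{-2})$ for accuracy $\sqrt\lambda$.

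### 4.2 Lower Bound Analysis

Cesa-Bianchi, Mansour and Shamir [8] and Fernández, Woodruff and Yasuda [11] proved kernel query lower bounds for ridge regression, including a threshold of order $\lambda^{-2}$ in [8]. They require the algorithm to return a whole coefficient vector, whereas we ask for one number.

Theorem 3.4(c) rests on the lower bound of Bansal and Sinha [3] for the Forrelation problem of Aaronson and Ambainis [1]. Encoding circuits in matrix functions follows Harrow, Hassidim and Lloyd [14] and Montanaro and Shao [17], and the product of two reflections comes from amplitude estimation [5]. We add hidden permutations, which make the bound nearly quadratic for entry queries.

## 5 Minimizing the Normalized Loss

We now prove Theorem 3.1 from three lemmas, whose proofs are in Appendix B.

We first analyze an *ideal* execution, in which an oracle answers Screen exactly. Each screened vector $w$ is built from one or two runs of Train. Let $M$ be the final number of atoms in those runs. We charge a call $\mathrm{Screen}_{\zeta,w}(i,\theta)$ the *price*
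$$1+M\min\{1,\gamma/\theta\}+M\,\mathbf 1\{|r(i)|\ge\theta/2\}.\tag{3}$$
The *cost* of an ideal execution is the sum of these prices, plus the number of other operations, plus $(M+T)^2$ for each run of Train with $M$ atoms.

The first lemma says that training is almost unbiased and has a covariance of small Frobenius norm.

**Lemma 5.1.** *Let $z$ be admissible. Let $\bar w$ be the output of an ideal run of Train$(z)$, and let $M$ be its number of atoms. Put*
$$\beta=A^{1/2}(\mathbb E\bar w-w^*),\qquad X=A^{1/2}(\bar w-\mathbb E\bar w),\qquad\Sigma=\mathbb E[XX^\top].$$
*Then*
$$\|\beta\|^2\le\lambda\epsilon^2/32,\qquad\|\Sigma\|_F\le\sqrt\lambda,\qquad\mathbb E[F_z(\bar w)^2]=O(1),\qquad\mathbb E[M^2]=O(T^2).$$
*The expected cost is $O(\Lambda T^2)$.*

The second lemma controls the evaluation.

**Lemma 5.2.** *Fix $\zeta$ with $\|\zeta\|_\infty\le1$ and a vector $w$ built from $M$ atoms. Put $\Gamma=1+F_\zeta(w)$. An ideal run of Evaluate$(\zeta,w)$ has mean $F_\zeta(w)$, variance $O(\lambda\Lambda\Gamma^2)$, and expected cost $O(M^2+\Lambda\Gamma M/\lambda+\Lambda\Gamma^2/\lambda^2)$.*

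The third lemma removes the oracle.

**Lemma 5.3.** *Suppose an ideal algorithm screens only iterates $w_t$ of Train and vectors $(\bar w\pm\bar w')/2$, and has expected cost at most a known number $\mathcal C\ge2$. Then an algorithm without the oracle runs in time $O(\mathcal C\log\mathcal C)$ and can be coupled to give the same output with probability at least $0.998$.*

*Proof of Theorem 3.1.* Consider one ideal round, and put $w_\pm=(\bar w\pm\bar w')/2$. By (1) and the identity $F_0(w)=\|w\|_A^2$,
$$F_z(w_+)-F_0(w_-)=G(z)+\langle\beta+X,\beta+X'\rangle,\tag{4}$$
$$F_z(w_+)+F_0(w_-)=\tfrac12\big(F_z(\bar w)+F_z(\bar w')\big),\tag{5}$$
where $X'$ is an independent copy of $X$.

By Lemma 5.2, the conditional mean of the recorded value, given the two runs, is (4). By Lemma 5.1, its expectation $G(z)+\|\beta\|^2$ is within $\epsilon/32$ of $G(z)$. Its variance is
$$2\beta^\top\Sigma\beta+\|\Sigma\|_F^2\le2\lambda.$$

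By (5) and Lemma 5.1, both calls to Evaluate have $\mathbb E[\Gamma^2]=O(1)$. The recorded value therefore has total variance $O(\lambda\Lambda)$. Cauchy–Schwarz gives $\mathbb E[\Gamma M]=O(T)$, so a round has expected cost $O(\Lambda T^2)$.

For large enough $C$, Chebyshev's inequality puts the mean of the $J$ rounds within $\epsilon$ of $G(z)$ with probability at least $0.999$. The total expected cost is
$$O(J\Lambda T^2)=O\big((\lambda^{-2}+\lambda^{-1}\epsilon^{-2})\Lambda^4\big).$$
The logarithm of this bound is $O(\Lambda)$, and Lemma 5.3 finishes the proof. ∎

## 6 Prediction

*Proof of Theorem 3.2.* The vectors $\mathbf k$ and $y/Y$ are admissible, and hence so are $z_\pm=(\mathbf k\pm y/Y)/2$. An entry of $z_\pm$ takes two queries. By polarization,
$$\mu_{x^*}=Y\big(G(z_+)-G(z_-)\big),\qquad\sigma^2_{x^*}=k(x^*,x^*)-G(\mathbf k).\tag{6}$$
Apply Theorem 3.1 to $z_+$, $z_-$ and $\mathbf k$ with accuracy $\epsilon/2$. All three calls succeed with probability at least $0.991$. ∎

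*Proof of Corollary 3.3.* Let $\hat w$ be $Y$ times the mean of $J'=\lceil1000\sqrt\lambda/\epsilon^2\rceil$ ideal runs of Train$(y/Y)$. Let $\bar X$ be the mean of the corresponding copies of $X$. The error at $x^*$ is
$$Y\langle A^{-1/2}\phi_*,\beta+\bar X\rangle,\qquad\text{where }\|A^{-1/2}\phi_*\|=\sigma_{x^*}.$$
By Lemma 5.1, the bias is at most $\epsilon Y\sigma_{x^*}/5$ and the variance is at most $Y^2\sigma_{x^*}^2\sqrt\lambda/J'$. The expected cost is $O(J'\Lambda T^2)$. Now apply Chebyshev's inequality and Lemma 5.3. ∎

*Proof of Proposition 3.5.* Let $z$ be admissible, and let $F_S$ and $G_S$ be the subsampled loss and its minimum. The residual $r$ of $w^*$ satisfies $|r|\le2$, $\mathbb E_ir(i)^2\le\lambda$ and $w^*=\lambda^{-1}\mathbb E_i[r(i)\phi_i]$.

Sampling without replacement does not increase the variance of a mean. So $F_S(w^*)$ has mean $G(z)$ and variance at most $\mathbb E_ir(i)^4/(\lambda^2s)\le4/(\lambda s)$. Since the Hessian of $F_S$ is at least $2I$,
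$$0\le F_S(w^*)-G_S\le\Big\|w^*-\frac1{\lambda s}\sum_{i\in S}r(i)\phi_i\Big\|^2 .$$
The right side has expectation at most $1/(\lambda s)$. Thus $\mathbb E|G_S-G(z)|\le2/\sqrt{\lambda s}+1/(\lambda s)$. The claim follows from (6) and its subsampled analogue. ∎

## 7 Lower Bounds

All our instances use the linear kernel, a unit vector $\phi_*$, and $y=\mathbf k$. Then $\|y\|_\phi\le1$ and $\mu_{x^*}=1-\sigma^2_{x^*}$, so it suffices to treat the variance.

*Proof of Theorem 3.4(a) and (b).* Let $\phi_*=(1,0)$. Make each index *active* independently with probability $\lambda$. An inactive index has $\phi_i=0$. An active index has $\phi_i=(1,\chi_i)/\sqrt2$, where $\chi_i$ is an independent sign with mean $b$. As $n\to\infty$, almost surely,
$$A\to\frac12\begin{pmatrix}3&b\\b&3\end{pmatrix},\qquad\sigma^2_{x^*}\to\frac6{9-b^2}.$$

Compare $b=1/2$ with $b=1/2+40\epsilon\le3/4$. The limit has derivative at least $2/27$ on this range, so the two limits differ by more than $2.9\epsilon$. For large $n$, the algorithm therefore distinguishes the two cases with probability at least $0.98$. By Pinsker's inequality, the two laws of its transcript have Kullback–Leibler divergence $\Omega(1)$.

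The two laws of one sign have divergence $O(\epsilon^2)$, and those of one feature vector have divergence $O(\lambda\epsilon^2)$. Reveal $\phi_i$ whenever a query first touches $i$. By the chain rule, $\Omega(\lambda^{-1}\epsilon^{-2})$ indices must be touched. A query touches at most two, which proves (a).

For (b), condition on the query positions and on the active set. Their joint law does not depend on $b$. The entries of $\mathbf k$, of $y$ and of the diagonal of $K$ are now determined. An answer depends on the signs only if it is an entry $K_{ij}$ with $i\ne j$ both active. The expected number of such queries is at most $\lambda^2Q$. Hence the divergence is $O(\lambda^2Q\epsilon^2)$, which proves (b). ∎

For (c), let $N$ be a power of two, $H$ the orthogonal $N\times N$ Hadamard matrix, and $u=N^{-1/2}(1,\dots,1)^\top$. Given diagonal sign matrices $Z_1,\dots,Z_m$, put
$$U=Z_1HZ_2H\cdots HZ_m,\qquad f=u^\top Uu.$$

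**Lemma 7.1** ([3, Theorem 1.3 and Corollary 1.4]). *Let $m\ge2$ and $\delta=2^{-5m}$. A randomized algorithm that distinguishes $f\ge\delta$ from $|f|\le\delta/2$ with error at most $1/3$ must read $\Omega\big(m^{-29}(N/\log(mN))^{1-1/m}\big)$ of the signs.*

*Proof of Theorem 3.4(c).* **Parameters.** Set
$$m=\lceil t_*+\tfrac1{10}\log_2(1/\epsilon)\rceil+1,\qquad\delta=2^{-5m},\qquad\tau=\frac\delta{8\sqrt\epsilon},\qquad P=6m,\qquad\ell=2P .$$
Then
$$m=O(\Lambda),\qquad\delta\le\tau\le\tfrac18,\qquad\tau\ge2^{-5t_*-13},\qquad\lambda^{-1/m}\le2^{10t_*}.\tag{7}$$
If $\tau^2/(8\lambda\ell^3)<2$, then $1/\lambda\le2^{O(t_*)}\Lambda^{O(1)}$ and the claim is trivial. Otherwise, let $N$ be the largest power of two that is at most $\tau^2/(8\lambda\ell^3)$. Put $d=\ell N$, so that $d\le1/\lambda\le n$.

**A cyclic circuit.** Let $S=2uu^\top-I$ and $V=-USU^\top S$, and write $f=\sin\vartheta$. On the plane spanned by $u$ and $Uu$, the matrix $V$ is a rotation by $\pm2\vartheta$. Thus
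$$u^\top V^qu=\cos2q\vartheta\qquad(q\in\mathbb Z).$$
This formula also holds in the degenerate case $Uu=\pm u$.

Replace each occurrence of a matrix $Z_j$ in $V$ by the two factors $(Z_j\Pi^\top)\,\Pi$, using an independent uniform permutation matrix $\Pi$ each time. This writes $V$ as a product $V_{\ell-1}\cdots V_P$ of $6m$ orthogonal matrices. Put $V_0=\dots=V_{P-1}=I$. On $\mathbb R^\ell\otimes\mathbb R^N=\mathbb R^d$, define an orthogonal matrix $W$ and a unit vector $\phi_*$ by
$$W(e_s\otimes v)=e_{(s+1)\bmod\ell}\otimes V_sv,\qquad\phi_*=P^{-1/2}\sum_{s=1}^Pe_s\otimes u .$$

**The instance.** Define $\rho\in(0,1)$ by $\rho^\ell=1-\tau$. Then $1-\rho\ge\tau/\ell$. Put
$$\kappa=\frac\rho{(1-\rho)^2}\le\frac{\ell^2}{\tau^2},\qquad\omega^2=\frac{\kappa\lambda n}{\lfloor n/d\rfloor}\le2\kappa\lambda d\le\frac14.$$
The features consist of $\lfloor n/d\rfloor$ copies of each column of $\omega(I-W)$, padded with zero vectors. Their norms are at most one, and
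$$A=I+\kappa(2I-W-W^\top)=\frac{(I-\rho W)(I-\rho W^{-1})}{(1-\rho)^2}.$$
Consequently,
$$A^{-1}=\frac{1-\rho}{1+\rho}\sum_{j\in\mathbb Z}\rho^{|j|}W^j .$$

For $s,s'\in[P]$, the inner product $\langle e_{s'}\otimes u,W^j(e_s\otimes u)\rangle$ vanishes unless $j=q\ell+s'-s$ for an integer $q$. In that case it equals $\cos2q\vartheta$. Summing over $s$, $s'$ and $q$, with $\rho_0=1-\tau$, gives
$$\sigma^2_{x^*}=c_0+c_1\sum_{q\in\mathbb Z}\rho_0^{|q|}\cos2q\vartheta=c_0+c_1\frac{1-\rho_0^2}{\tau^2+4\rho_0f^2}.$$
Here $c_0$ corrects the $q=0$ term and depends only on $\rho$ and $P$, while
$$c_1=\frac{1-\rho}{1+\rho}\cdot\frac1P\sum_{s,s'\in[P]}\rho^{s'-s}\ge\frac{\tau}{2\ell}\,P=\frac\tau4.$$
The cases $|f|\le\delta/2$ and $f\ge\delta$ are therefore separated by at least
$$\frac\tau4\cdot\frac{(1-\rho_0^2)\,3\rho_0\delta^2}{(\tau^2+\rho_0\delta^2)(\tau^2+4\rho_0\delta^2)}\ge\frac{3\delta^2}{80\tau^2}=2.4\epsilon .$$
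So an estimate of $\sigma^2_{x^*}$ within $\epsilon$ distinguishes them.

**Simulating the queries.** The vector $\mathbf k$ is known, since $W^\top\phi_*=P^{-1/2}\sum_{s=0}^{P-1}e_s\otimes u$. An entry of $K$ is either a known zero or an entry of $\omega^2(2I-W-W^\top)$. It can be found by asking at most one question "is this entry of this $\Pi$ equal to 1?", and reading at most one sign if the answer is yes. Call a positive answer to a new question a *hit*.

Fix the signs and the algorithm's coins. The positions of the first $h$ hits among the $Q$ queries determine the transcript up to the $h$-th hit. They therefore prescribe $h$ values of the permutations. Since $N(N-1)\cdots(N-j+1)\ge(N/e)^j$ for $j\le N$, the probability of at least $h$ hits is at most
$$\binom Qh\Big(\frac eN\Big)^h\le\Big(\frac{e^2Q}{hN}\Big)^h.$$
For $h=\lceil100Q/N\rceil$, this is less than $0.08$.

Stopping at the $h$-th hit gives a Forrelation algorithm with error below $0.09$ that reads at most $100Q/N$ signs. By Lemma 7.1, $Q\ge N^{2-1/m}\Lambda^{-O(1)}$. Finally, $\tau^2/(16\lambda\ell^3)\le N\le1/\lambda$, and (7) gives the claim. ∎

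## 8 Discussion

Theorems 3.2 and 3.4 determine the worst-case cost of one GPR prediction on a large data set. For $\epsilon\le1/160$, it is $(\lambda^{-2}+\lambda^{-1}\epsilon^{-2})^{1\pm o(1)}$ as $\lambda\epsilon\to0$. They also explain why constant-time results must scale the noise variance with $n$. With unit noise variance we have $\lambda=1/n$, and even constant accuracy requires $n^{2-o(1)}$ queries.

Several questions remain open. For constant $\epsilon$, our bounds differ by a factor $2^{O(\sqrt{\log(1/\lambda)})}$. We do not know whether Corollary 3.3 can be improved to match Theorem 3.2. Our lower bounds use linear kernels, of high dimension in part (c), so particular kernels in low dimension may be easier. We have not optimized the logarithmic factors or tested the algorithm empirically.

## References

[1] S. Aaronson and A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. *SIAM J. Comput.*, 2018.

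[2] R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

[3] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021. arXiv:2008.07003.

[4] P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A*, 1988.

[5] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.*, 2002.

[6] D. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.

[7] D. Burt, C. Rasmussen and M. van der Wilk. Rates of convergence for sparse variational Gaussian process regression. *ICML*, 2019.

[8] N. Cesa-Bianchi, Y. Mansour and O. Shamir. On the complexity of learning with kernels. *COLT*, 2015.

[9] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

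[10] R. Dwivedi and L. Mackey. Kernel thinning. arXiv:2105.05842, 2021.

[11] M. Fernández, D. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019.

[12] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[13] A. Gong, K. Choi and R. Dwivedi. Supervised kernel thinning. arXiv:2410.13749, 2024.

[14] A. Harrow, A. Hassidim and S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.*, 2009.

[15] K. Hayashi, M. Imaizumi and Y. Yoshida. On random subsampling of Gaussian process regression: A graphon-based analysis. *AISTATS*, 2020. arXiv:1901.09541.

[16] K. Hayashi and Y. Yoshida. Minimizing quadratic functions in constant time. *NIPS*, 2016.

[17] A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. arXiv:2311.06999, 2023.

[18] C. Musco and C. Musco. Recursive sampling for the Nyström method. *NIPS*, 2017.

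[19] A. Novikoff. On convergence proofs on perceptrons. *Symp. Mathematical Theory of Automata*, 1962.

[20] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[21] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[22] S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, 2007.

[23] E. Vayness and M. Sangnier. Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260, 2026.

[24] C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NIPS*, 2000.

[25] Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *JMLR*, 2015.

[26] P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. *ICML*, 2015.

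# Appendix

## A Proof of Lemma 2.1

Modify the walk by setting $\chi_j=-\langle d_{j-1},v_j\rangle/c$ deterministically whenever this number lies outside $[-1,1]$. The modified walk satisfies
$$d_j=P_jd_{j-1}+\chi'_jv_j,\qquad P_j=I-v_jv_j^\top/c,$$
where $\chi_j'$ is conditionally centered and lies in an interval of length two.

For every $x$, we have $\|P_jx\|^2\le\|x\|^2-\langle v_j,x\rangle^2/c$. Hoeffding's lemma and induction on $j$ give
$$\mathbb Ee^{\langle d_j,x\rangle}\le e^{\langle v_j,x\rangle^2/2}\,\mathbb Ee^{\langle d_{j-1},P_jx\rangle}\le e^{c\|x\|^2/2}.$$
Hence $\mathbb P(|\langle d_j,x\rangle|>c)\le2e^{-c/2}$ whenever $\|x\|\le1$.

Take a union bound over the pairs $(d_j,u)$ with $u\in U$ and the pairs $(d_{j-1},v_j)$. Outside these events, the two walks coincide and the conclusion holds. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 5.1

Write
$$r_t(i)=z_i-\langle w_t,\phi_i\rangle,\qquad e_t=w_t-w^*,\qquad f_t=\mathbb EF_z(w_t),\qquad\nu_t=\mathbb E_i|r_t(i)|/\gamma .$$
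Cauchy–Schwarz gives $\nu_t^2\le F_z(w_t)$. Also $\|e_0\|^2\le G(z)\le1$, $\eta I\preceq\eta A\preceq I$, and $\eta T\ge\Lambda\ge2$. Let $\mathbb E^t$ denote expectation conditional on the history before step $t$.

**One step.** For $x\ge0$, the thresholds of step $t$ satisfy
$$\sum_b\mathbb P(\theta_b\le x)=\min\{x/\gamma,B_t\}.\tag{8}$$
Since $|r_t(i)|\le\gamma B_t$, the vector $\gamma\sum_bs_b\phi_{i_b}$ has conditional mean $\mathbb E_i[r_t(i)\phi_i]$. Let $\xi_t$ be this vector minus its conditional mean. By (1),
$$e_{t+1}=(I-\eta A)e_t+\xi_t/2.\tag{9}$$

The summands are conditionally independent, so
$$\mathbb E^t[\xi_t\xi_t^\top]\preceq\gamma\,\mathbb E_i\big[|r_t(i)|\phi_i\phi_i^\top\big],\qquad\mathbb E^t\|\xi_t\|^2\le\lambda\nu_t.\tag{10}$$
Independent centered vectors $v_b$ satisfy $\mathbb E\|\sum v_b\|^4\le3(\sum\mathbb E\|v_b\|^2)^2+\sum\mathbb E\|v_b\|^4$. Our centered summands have norm at most $2\gamma$, and therefore
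$$\mathbb E\|\xi_t\|^4\le\lambda^2\,\mathbb E[3\nu_t^2+4\nu_t]=O(\lambda^2(1+f_t)).\tag{11}$$

**The average loss.** We have $\|(I-\eta A)e\|^2\le\|e\|^2-\eta\|e\|_A^2$. Moreover, $\mathbb E\|e_t\|_A^2\ge f_t-1$ and $\mathbb E\nu_t\le(1+f_t)/2$. So (9) and (10) give
$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\eta(f_t-1)+\frac\eta4(1+f_t).$$
Summing over $t$ yields
$$\sum_{t<2T}f_t\le\frac4{3\eta}+\frac{10T}3\le4T.\tag{12}$$

**Bias.** By (9), $\mathbb Ee_t=(I-\eta A)^te_0$. Hence $\|\beta\|^2\le(2/\lambda)e^{-2\eta T}\le\lambda\epsilon^2/32$.

**Covariance.** Unrolling (9) gives
$$X=\frac1{\lambda T}\sum_{s<2T}D_sA^{-1/2}\xi_s,\qquad D_s=\eta A\sum_{t=\max\{s,T\}+1}^{2T}(I-\eta A)^{t-1-s}.\tag{13}$$
The matrices $D_s$ are deterministic, and $0\preceq D_s\preceq I$ by the geometric series.

Put $\psi_i=A^{-1/2}\phi_i$ and $\rho_s(i)=\mathbb E|r_s(i)|$. Then
$$\|\psi_i\|\le1,\qquad\mathbb E_i[\psi_i\psi_i^\top]\preceq\lambda I,\qquad\mathbb E_i\rho_s(i)^2\le\lambda f_s.$$
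Using $2\rho_s(i)\rho_s(j)\le\rho_s(i)^2+\rho_s(j)^2$, we obtain
$$\begin{aligned}\big\|\mathbb E_i[\rho_s(i)\psi_i\psi_i^\top]\big\|_F^2&=\mathbb E_i\mathbb E_j\big[\rho_s(i)\rho_s(j)\langle\psi_i,\psi_j\rangle^2\big]\\&\le\mathbb E_i\big[\rho_s(i)^2\,\mathbb E_j\langle\psi_i,\psi_j\rangle^2\big]\le\lambda^2f_s .\end{aligned}$$
The $\xi_s$ are martingale differences, and the Frobenius norm is monotone on positive semidefinite matrices. So (10), (12) and (13) give
$$\|\Sigma\|_F\le\frac{\gamma\lambda}{(\lambda T)^2}\sum_{s<2T}\sqrt{f_s}\le\frac{\sqrt8\,\gamma}{\lambda T}\le\gamma .$$

**Fourth moment.** Apply (2) to (13), and use (11) and (12):
$$(\mathbb E\|X\|^4)^{1/2}=O\Big(\frac\lambda{(\lambda T)^2}\sum_{s<2T}\sqrt{1+f_s}\Big)=O(1).$$
Since $F_z(\bar w)=G(z)+\|\beta+X\|^2$, it follows that $\mathbb E[F_z(\bar w)^2]=O(1)$.

**Cost.** Let $M'$ count the calls with $|r_t(i_b)|\ge\theta_b/2$, so that $M\le M'$. Conditionally on the past, the count in step $t$ is a sum of independent indicators. By (8), its mean is at most $2\nu_t$. Its second moment is thus at most $2\nu_t+4\nu_t^2\le1+5F_z(w_t)$. By Cauchy–Schwarz and (12),
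$$\mathbb E[M'^2]\le2T\sum_{t<2T}(1+5f_t)\le44T^2.$$

We bound the three terms of (3) separately.

- The first terms sum to $\sum_tB_t$, which has expectation $O(T/\gamma)=O(T^2)$.
- In step $t$, we have $\sum_b\min\{1,\gamma/\theta_b\}\le2+\ln B_t=O\big(\Lambda\sqrt{1+F_z(w_t)}\big)$. By Cauchy–Schwarz and (12), the second terms have expected sum $O\big(\Lambda T\sqrt{\mathbb E[M^2]}\big)=O(\Lambda T^2)$.
- The third terms sum to $MM'$, which has expectation $O(T^2)$.

Maintaining $\|w_t\|$ takes $O(M)$ queries per new atom. This and the coefficient updates take $O((M+T)^2)$ operations in total. ∎

### B.2 Proof of Lemma 5.2

Put $p(x)=\mathbb P_i(|r(i)|\ge x)$. We have $|\mathcal T|\le1+\log_2((1+\|w\|)/\gamma)=O(\Lambda\Gamma)$. Summing a geometric series for each $i$ gives
$$\sum_{\theta\in\mathcal T}\theta^2p(\theta/16)=O(\mathbb E_ir(i)^2)=O(\lambda\Gamma).\tag{14}$$
Since $\theta\ge\gamma$, we have $a_\theta\le b_\theta$, and the ceilings change these numbers by a factor of at most two.

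**The perceptron.** Fix $\theta$. In each step, $\Delta$ differs from $\langle w-h_j,\phi_i\rangle$ by at most $\theta/8$. An update therefore has $\operatorname{sgn}(\Delta)\langle w-h_j,\phi_i\rangle\ge\theta/8$, and it reduces $\|w-h_j\|^2$ by at least $\theta^2/64$. So there are at most $64\|w\|^2/\theta^2$ updates.

Call $i$ *bad* for $h$ if $|\langle w-h,\phi_i\rangle|\ge3\theta/8$. Drawing a bad index forces an update. Since $h$ is a uniformly chosen iterate, its expected fraction $\alpha_\theta$ of bad indices satisfies
$$\alpha_\theta\le\frac{64\|w\|^2}{\theta^2a_\theta}.\tag{15}$$
By the definition of $D$, every $i\notin D$ with $q(i)\ne0$ is bad. So is every $i\in D$ with $|r(i)|<\theta/8$.

**Mean and variance.** Whatever $h$ is chosen, $Z_\theta$ has conditional mean $\mathbb E_iq(i)$. The intervals $[0,\gamma)$ and $[\theta,2\theta)$, for $\theta\in\mathcal T$, are disjoint and cover all values of $|r|$. The output thus has mean $F_\zeta(w)$.

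We have $\operatorname{Var}(Z_0/\lambda)\le\lambda$. Since $q\le4\theta^2$, inequality (15) gives
$$\operatorname{Var}(Z_\theta/\lambda)\le\frac{16\theta^4}{\lambda^2}\Big(\frac{p(\theta)}{b_\theta}+\frac{\alpha_\theta}{a_\theta}\Big)\le16\theta^2p(\theta)+1024\lambda\|w\|^2 .$$
By independence and (14), the total variance is $O(\lambda\Gamma|\mathcal T|)=O(\lambda\Lambda\Gamma^2)$.

**Cost.** Computing $\|w\|$ and $Z_0$ costs $O(M^2+(M+1)/\lambda)$. Each scale $\theta$ has three further contributions.

- There are $O(b_\theta)$ perceptron evaluations, each of cost $O(1+\|w\|^2/\theta^2)$. As $\theta\le1+\|w\|$, they cost $O(\Gamma/\lambda^2)$ together.
- The $2a_\theta$ calls to Screen have expected price $O(b_\theta+M/\lambda+Mb_\theta\,p(\theta/16))$, because $a_\theta\gamma/\theta=O(1/\lambda)$.
- The exact residuals for indices in $D$ have expected cost $O(b_\theta+Mb_\theta(p(\theta/8)+\alpha_\theta))$.

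By (14), $\sum_\theta b_\theta\,p(\theta/16)=O(\Gamma/\lambda)$. By (15), $b_\theta\alpha_\theta=O(\|w\|^2/(\gamma\theta))$, which sums geometrically to $O(\Gamma/\lambda)$. The scales therefore cost
$$O\big(|\mathcal T|(\Gamma/\lambda^2+M/\lambda)+M\Gamma/\lambda\big)$$
in expectation, which gives the stated bound. ∎

### B.3 Proof of Lemma 5.3

Put $\mathcal C'=1000\,\mathcal C$ and $c=2\ln(2000\,\mathcal C'(\mathcal C'+1))$.

**Data structure.** For each run of Train, keep lists at levels $j=0,1,2,\dots$. Level 0 receives the atoms in order, at the end of each step. Each level groups its arrivals into consecutive pairs $(g,g')$ and feeds $(g-g')/2$ to its own copy of the walk in Lemma 2.1. It passes a copy of $g$ to the next level if the sign is $+1$, and a copy of $g'$ otherwise.

The walks use fresh coins, independent of those of the ideal algorithm. Level $j$ holds at most $M/2^j$ atoms, so all the walks of one run take $O(M^2)$ time.

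Let $S_t^{(j)}$ be $2^j$ times the sum of the atoms that have reached level $j$ before step $t$. Define
$$\begin{aligned}w_t^{(j)}&=\frac\gamma2\sum_{s=1}^t(1-\eta)^{t-s}\big(S^{(j)}_s-S^{(j)}_{s-1}\big)\\&=\frac\gamma2\Big(S_t^{(j)}-\eta\sum_{s=1}^{t-1}(1-\eta)^{t-1-s}S_s^{(j)}\Big).\end{aligned}\tag{16}$$
Then $w_t^{(0)}=w_t$. For $w=(\bar w\pm\bar w')/2$, define $w^{(j)}$ by applying the same averages to the vectors (16).

In either case, $w^{(j)}$ has at most $M/2^j$ terms. The coefficient of a term depends only on its level, on the step at which it reached that level, and (for $w_t$) on $t$. Tables built in $O(T^2)$ time per run give each coefficient in constant time.

**Accuracy.** Fix the coins of the ideal algorithm. By Markov's inequality, its cost is at most $\mathcal C'$ with probability at least $0.999$. Assume this holds. The atom sequences and the at most $\mathcal C'$ screened indices are now fixed.

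Run the data structure on these fixed sequences. Given the coins of the lower levels, the input to each walk is fixed, so Lemma 2.1 applies with $U$ the set of screened features. The walks take at most $\mathcal C'$ steps altogether. Hence, with probability at least $0.999$, every state $d$ of every walk satisfies $|\langle d,\phi_i\rangle|\le c$ for every screened $i$.

The vector $2^{-j}(S_t^{(j+1)}-S_t^{(j)})$ is twice the current state of walk $j$, minus at most one unpaired atom. On the above event, therefore,
$$|\langle S_t^{(j)}-S_t^{(0)},\phi_i\rangle|\le(2c+1)(2^j-1)\le3c(2^j-1).$$
The coefficients in the second line of (16) have absolute sum at most $\gamma$. So every screened vector $w$ and index $i$ satisfy
$$|\langle w^{(j)}-w,\phi_i\rangle|\le3c\gamma(2^j-1)\qquad\text{for all }j.\tag{17}$$

**Answering a call.** Given $(i,\theta)$, take the largest $j\ge0$ with $3c\gamma(2^j-1)\le\theta/4$. Then $2^{-j}\le\min\{1,24c\gamma/\theta\}$. The search for $j$ can stop once the levels are empty, so it takes $O(c)$ time.

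Compute $\tilde r=\zeta_i-\langle w^{(j)},\phi_i\rangle$. There are two cases.

- If $|\tilde r|<3\theta/4$, return 0. By (17), $|r(i)|<\theta$, so this is correct.
- Otherwise, compute $r(i)$ from level 0 and return the exact answer. By (17), this happens only when $|r(i)|\ge\theta/2$.

The time taken is thus $O(c)$ times the price (3).

**Coupling.** The state of the data structure depends only on the atoms received so far and on its own coins. By induction over the calls, the real and ideal executions coincide on the two events above. These events hold together with probability at least $0.998$, and on them the real execution takes $O(c\,\mathcal C')=O(\mathcal C\log\mathcal C)$ time. We stop the execution if it exceeds this bound. ∎
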